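\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\of}{\overline{F}}

\title{\sc two kinds of information, one formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuvalekar, Ramos, and Schneider study an agent who faces a court if his project fails. They argue that better verifiable information can lower welfare, whereas better unverifiable information cannot. We give a short proof of both results from one formula for optimal welfare. Welfare drops at their critical precision of the verifiable signal if and only if an explicit inequality holds. That inequality follows from a condition which their proof uses but their statement omits. Welfare is nondecreasing in the precision of the unverifiable signal throughout their baseline case, and in every environment if the cap on punishment may depend on the verifiable signal. With a single cap, this monotonicity can fail outside the baseline case.
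\end{abstract}

\section{Introduction}

A surgeon who operates despite an unfavorable scan may have good reasons that no court will ever see. He may also just want the fee. A law that deters the second surgeon risks chilling the first. Does this conflict ease when scans improve? Does it ease when the surgeon's own judgment improves?

Kuvalekar, Ramos, and Schneider (2023), henceforth KRS, give different answers to the two questions. In their model a designer caps punishments, an agent who may be biased acts on two signals, and a court sees only one of the signals. Their Proposition 1 says that welfare falls when the precision of the verifiable signal crosses a critical threshold. Their Proposition 2 says that welfare never falls when the unverifiable signal becomes more precise.\footnote{Numbered references to KRS are to the June 2022 version, arXiv:2111.04172. We have not checked whether the journal version adds hypotheses.}

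We derive both results from one observation. Fix the verifiable signal. At the optimum, some agents follow their unverifiable signal, and the others either all abstain or all act. Hence
\[
\text{welfare}=\text{value of the default action}+\text{share of followers}\times\text{gain from following},
\]
for the better of the two defaults. A more precise unverifiable signal leaves the value of each default unchanged and weakly raises both factors of the product. A more precise verifiable signal, at the critical threshold, makes the share of followers jump down under at least one default. Lemma~\ref{lem:value} makes this exact. Its proof needs one linear inequality, which expresses the court's willingness to convict.

The formula also shows which hypotheses are needed. First, KRS's Proposition 1 is false as literally stated: when biased agents are rare enough, welfare rises through the threshold. Their proof uses the additional fact that a certain mixing probability is below one. We prove their conclusion under a weaker condition, which is also necessary (Proposition~\ref{prop:x}). Second, we prove their Proposition 2 in the baseline case of their main text, and in all environments when there is a separate cap for each verifiable signal, as in their Appendix D (Proposition~\ref{prop:y}). With a single cap it does not extend to all environments (Proposition~\ref{prop:counter}).

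\subsection{Related Literature}

\paragraph{The Original Proof.} The model, the two comparative statics, the critical punishments $F^u$ and $F^b$, and the candidate equilibria are due to KRS. So is the insight that the ranking of $F^u$ and $F^b$ drives the results. We know of no proof other than theirs. They locate the optimal cap through four claims. For Proposition 1 they compare equilibria in two cases. For Proposition 2 they follow the ways in which the optimal cap can stay or switch as precision rises, and then treat four kinds of environment and four boundaries between them. Our contribution is the formula and its direct proof. With it, there is no need to track the optimal cap or to join environments at their boundaries. We use none of their results as an input.

\paragraph{Chilling and Harmful Information.} Garoupa (1999) and Kaplow (2011) weigh deterrence against the chilling of desirable acts. Better information does harm through other channels in Morris and Shin (2002), Prat (2005), and Si and Zhou (2026). Writing welfare as the average of a function of the public posterior is a standard device; see Kamenica and Gentzkow (2011).

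\section{Model}

We recall the model of KRS.

\paragraph{Project Quality and Information.} A project has quality $\theta\in\{-1,1\}$, with $\Prob(\theta=1)=\beta\in(0,1)$. Two signals $X,Y\in\{-1,1\}$ are independent given $\theta$. In either state they match $\theta$ with probabilities $p_x,p_y\in(1/2,1)$. Only $X$ is verifiable. Let $\beta_{xy}=\Prob(\theta=1\mid X=x,Y=y)$. The \emph{baseline case} consists of the environments in which $\beta_{xy}\ge1/2$ exactly when $\max\{x,y\}=1$.

\paragraph{Agent.} Independently of $(\theta,X,Y)$, the agent is unbiased ($\omega=u$) with probability $\gamma\in(0,1)$ and biased ($\omega=b$) otherwise. He sees $(\omega,x,y)$ and acts ($a=1$) with probability $a^\omega(x,y)$; otherwise he abstains ($a=0$). Before any punishment, the unbiased type earns $a\theta$ and the biased type earns $a$.

\paragraph{Court.} If the agent acts and $\theta=-1$, the court sees $x$ and imposes a fine $F\in[0,\of]$. It gains $F$ if the agent is biased and loses $LF$ if he is unbiased, where $L>0$. Like KRS, we assume $\gamma>1/(1+L)$. Equivalently,
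\[
k:=\frac{L\gamma}{1-\gamma}>1 .
\]

\paragraph{Designer.} The designer moves first and sets the cap $\of\ge0$. We call this a \emph{single cap}. With \emph{contingent caps} she instead sets a cap $\of(x)$ for each $x$.

\paragraph{Welfare.} The designer's payoff is $\E[a\theta]$. We write $W^*$ for its value in a designer-optimal perfect Bayesian equilibrium. Thus $W^*$ is the highest welfare over caps and continuation equilibria.\footnote{Every cap has a continuation equilibrium. Apply Nash's (1951) theorem that finite games have mixed equilibria, letting the court choose between $0$ and the cap. Off the path, the belief $1/(1+L)$ that the agent is unbiased makes any fine optimal.}

\section{Analysis}

Fix a realization $x$. Write $\mu=\mu_x=\Prob(\theta=1\mid X=x)$, $r=\mu/(1-\mu)$, and $\ell=p_y/(1-p_y)$. The agent's posterior odds of success after $y$ are $r\ell^{y}$. The gain from acting on $y=1$ and the harm from acting on $y=-1$ are
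\[
G:=\E[\theta\mathbf 1_{Y=1}\mid x]=p_y+\mu-1,
\qquad
H:=-\E[\theta\mathbf 1_{Y=-1}\mid x]=p_y-\mu .
\]
Never acting is worth $0$, always acting is worth $G-H=2\mu-1$, and following $y$ is worth $G$. Also, $G>0$ if and only if $r\ell>1$, and $H>0$ if and only if $r/\ell<1$.

\subsection{Court's Best Response}

Given a failure, $y=-1$ is $\ell$ times as likely as $y=1$. By Bayes' rule, the court's payoff from a positive fine has the sign of
\begin{equation}\label{eq:court}
C:=a^b(x,1)+\ell a^b(x,-1)-k\big[a^u(x,1)+\ell a^u(x,-1)\big].
\end{equation}
It imposes the cap if $C>0$ and no fine if $C<0$. Any feasible fine can be sustained if $C=0$, including when nobody acts. From now on $F$ denotes the expected fine after a failure at $x$.

\subsection{Agent's Best Response}

Divide the payoff from acting by the probability of failure. The result is
\begin{equation}\label{eq:agent}
r\ell^{y}-1-F\ \text{ for type }u,
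\qquad
r\ell^{y}+1-F\ \text{ for type }b .
\end{equation}
So the unbiased type is willing to act on $y=1$ when $F\le F^u:=r\ell-1$. The biased type is willing to abstain on $y=-1$ when $F\ge F^b:=r/\ell+1$. The two requirements are compatible when $F^u\ge F^b$, that is, when
\begin{equation}\label{eq:sep}
r\,(\ell-1/\ell)\ge2 .
\end{equation}

\subsection{Optimal Punishment Scheme}

Define
\[
(\eta^u,\eta^b):=
\begin{cases}
\big(1/k,\ \min\{1,(k-1)/\ell\}\big)&\text{if \eqref{eq:sep} holds},\\
(0,\ 1)&\text{otherwise},
\end{cases}
\]
and
\[
A:=1-\gamma+\gamma\eta^u,\qquad B:=1-(1-\gamma)\eta^b .
\]
Both $A$ and $B$ lie in $(0,1]$. They are shares of followers. If the biased type follows $y$ and the unbiased type does so with probability $\eta^u$, abstaining otherwise, then a share $A$ follows. If the unbiased type follows $y$ and the biased type does so with probability $1-\eta^b$, acting otherwise, then a share $B$ follows. Write $z^+=\max\{z,0\}$.

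\begin{lemma}\label{lem:value}
The maximum of $\E[a\theta\mid X=x]$ over caps and continuation equilibria at $x$ is
\begin{equation}\label{eq:value}
V_x=\max\big\{A\,G^+,\ \ 2\mu-1+B\,H^+\big\}.
\end{equation}
If $\mu\ge p_y$, it is attained under every cap.
\end{lemma}

Only the cap links the two realizations of $X$. Contingent caps remove the link. If $\beta_{1,-1}\ge1/2$, that is, $\mu_1\ge p_y$, the last sentence of the lemma lets the designer choose a single cap for $x=-1$ alone. Therefore
\begin{equation}\label{eq:total}
W^*=\sum_{x}\Prob(X=x)\,V_x
\quad\text{if caps are contingent or }\beta_{1,-1}\ge1/2 .
\end{equation}
In particular, \eqref{eq:total} holds with a single cap throughout the baseline case.

\subsection{Signal Precision}

\begin{definition}[KRS]
Given $(\beta,p_y)$, a precision $p_x^*$ is a \emph{critical threshold} if the environment lies in the interior of the baseline case and $F^u=F^b$ at $x=-1$.
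\end{definition}

\begin{proposition}\label{prop:x}
Let $p_x^*$ be a critical threshold, with single or contingent caps. Evaluate $G$ and $H$ at $p_x^*$ and $x=-1$. If
\begin{equation}\label{eq:cond}
k-1<\max\{\ell,\ LH/G\},
\end{equation}
then there is an $\epsilon>0$ such that $W^*(p_x)>W^*(p_x')$ for all $p_x\in(p_x^*-\epsilon,p_x^*)$ and $p_x'\in(p_x^*,p_x^*+\epsilon)$. Each such comparison survives small changes in all parameters. If \eqref{eq:cond} fails, $W^*$ is strictly increasing in $p_x$ near $p_x^*$.
\end{proposition}

KRS's proof takes their mixing probability, which equals $(k-1)/\ell$, to be below one. This says that the court convicts when the biased type always acts and the unbiased type follows $y$. It implies \eqref{eq:cond}, so Proposition~\ref{prop:x} covers every case to which their argument applies. In those cases $A$ and $B$ both jump down at $p_x^*$, and the result can be read off \eqref{eq:value}.

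Both outcomes occur. Take the values $\beta=9/13$, $p_y=3/4$, and $L=1$ from KRS's Figure 3. Then $p_x^*=3/4$ is a critical threshold, with $\mu_1=27/31$, $\mu_{-1}=3/7$, $G=5/28$, and $H=9/28$. Condition \eqref{eq:cond} reads $\gamma<4/5$. At their value $\gamma=11/20$, $V_{-1}$ drops from $47/280$ to $9/112$. For $\gamma\ge4/5$, all their stated assumptions still hold, but welfare rises through the threshold.

\begin{proposition}\label{prop:y}
Let $p_y'>p_y$. Suppose that caps are contingent, or that there is a single cap and $\beta_{1,-1}\ge1/2$ at $p_y'$, as in the baseline case. Then $W^*(p_y')\ge W^*(p_y)$.
\end{proposition}

The reason is that $p_y$ does not move $\mu$, and each of the factors $A$, $B$, $G^+$, and $H^+$ in \eqref{eq:value} weakly rises with it.

\section{Extensions}

\subsection{Verifiable Information beyond the Baseline}

With contingent caps, the drop in Proposition~\ref{prop:x} does not require the baseline case. It suffices that \eqref{eq:cond} hold at a point where $F^u=F^b$ and $H>0$ for $x=-1$. Since $\mu_1>\mu_{-1}$, inequality \eqref{eq:sep} is then strict for $x=1$. So $V_1$ is continuous near that point, and the proof of the drop applies unchanged. An example is $\beta=1/2$, $p_y=3/4$, $p_x^*=4/7$, and $1<k<4$. Here acting is efficient exactly when $y=1$, the case of KRS's Appendix D.1.

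\subsection{A Single Cap beyond the Baseline}

The hypothesis of Proposition~\ref{prop:y} cannot be dropped.

\begin{proposition}\label{prop:counter}
Suppose there is a single cap, and let $\beta=1/2$, $p_x=0.55$, $\gamma=0.55$, and $L=1$. Then $W^*=0.05$ at $p_y=0.55$, while every equilibrium at $p_y=0.56$ has welfare at most $0.033$.
\end{proposition}

At the lower precision, both types can act on $x=1$ whatever $y$ says, so the court acquits there and a high cap is harmless. At the higher precision, the unbiased type stops acting on $(1,-1)$, and the court becomes suspicious even at $x=1$. Any cap that deters the biased type then stops the unbiased type altogether.

\section{Conclusion}

When the two verifiable signals can be treated separately, optimal welfare depends on how many agents follow their own information and on what following it is worth. Unverifiable precision weakly raises both. Verifiable precision can abruptly reduce the first, and condition \eqref{eq:cond} says exactly when this lowers welfare at a critical threshold. Outside the baseline case, the value of unverifiable information also depends on whether the law can tailor its cap to the evidence.

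\appendix
\section{Main Results: Proofs}

\subsection{Proof of Lemma~\ref{lem:value}}

\paragraph{When $y$ does not affect the efficient action.} If $H\le0$, always acting is first best. It is an equilibrium under every cap: $C=(1-k)(1+\ell)<0$, so $F=0$, and both types are willing to act by \eqref{eq:agent}. If $G\le0$, never acting is first best, and it is an equilibrium with $\of=F=2$. Formula \eqref{eq:value} gives the respective values $2\mu-1$ and $0$, because $G-H=2\mu-1$ and $A,B\le1$.

From now on $G,H>0$. By \eqref{eq:agent}, the unbiased type never acts on $y=-1$. Put $q^u=a^u(x,1)$ and $q^b=a^b(x,-1)$. Welfare at $x$ is at most
\[
w(q^u,q^b):=(1-\gamma+\gamma q^u)\,G-(1-\gamma)\,q^bH,
\]
with equality if $a^b(x,1)=1$. The function $w$ is affine, increasing in $q^u$, and decreasing in $q^b$. The two entries of \eqref{eq:value} are $w(\eta^u,0)$ and $w(1,\eta^b)$.

\paragraph{No equilibrium does better.} If $q^b\ge\eta^b$, then $w(q^u,q^b)\le w(1,\eta^b)$. Otherwise let $t=q^b/\eta^b\in[0,1)$. We claim that
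\begin{equation}\label{eq:key}
q^u\le(1-t)\,\eta^u+t .
\end{equation}
Since $q^b<1$, we have $F\ge F^b>0$. If $F^b>F^u$, this forces $q^u=0$. If $F^b\le F^u$, we use that a positive fine requires $C\ge0$, so that
\[
kq^u\le1+\ell q^b\le1+t(k-1).
\]
Dividing by $k$ gives \eqref{eq:key}. Hence $w(q^u,q^b)\le(1-t)\,w(\eta^u,0)+t\,w(1,\eta^b)\le V_x$.

\paragraph{Both entries are attained.} Use the following profiles, each with $a^b(x,1)=1$ and $F=\of$.
\begin{center}
\begin{tabular}{lll}
$(q^u,q^b)$ & cap $\of$ & court\\ \hline
$(\eta^u,0)$ & $\max\{F^u,F^b\}$ & $C=1-k\eta^u\ge0$\\
$(1,\eta^b)$, if $\eta^b<1$ & $F^b$ & $C=1+\ell\eta^b-k=0$\\
$(1,\eta^b)$, if $\eta^b=1$ & $0$ & no choice
\end{tabular}
\end{center}
The last column shows that the court best responds. All three caps are below $r\ell+1$, so the biased type acts on $y=1$. In the first row, $F\ge F^b$ permits $q^b=0$. The unbiased type is indifferent on $y=1$ if $F^u\ge F^b$, and otherwise abstains, as $\eta^u=0$ requires. In the second row, $\eta^b<1$ implies $F=F^b\le F^u$, so the biased type may mix and the unbiased type may act. In the third row, $F=0<\min\{F^u,F^b\}$, so both act. \qed

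\subsection{Proof of Proposition~\ref{prop:x}}

Near $p_x^*$, equation \eqref{eq:total} holds and $V_1=2\mu_1-1$ is continuous. Consider $x=-1$. Near $p_x^*$ we have $G,H>0$. The posterior $\mu$ is continuous and strictly decreasing in $p_x$, so \eqref{eq:sep} holds exactly when $p_x\le p_x^*$. Thus $A$ and $B$ are constant on each side of $p_x^*$, and everything else in \eqref{eq:value} and \eqref{eq:total} is continuous. As $p_x$ passes $p_x^*$, $A$ falls from $1-\gamma+\gamma/k$ to $1-\gamma$.

If $k-1<\ell$, then $B$ also falls strictly, to $\gamma$. Both entries of \eqref{eq:value} jump down, and so does $W^*$. A downward jump gives the required $\epsilon$. The strict comparisons survive perturbation because, in the interior of the baseline case, $W^*$ is continuous in all parameters wherever $F^u\ne F^b$ at $x=-1$.

If $k-1\ge\ell$, then $B=\gamma$ on both sides, and only the first entry jumps. For $p_x\le p_x^*$, the first entry minus the second equals
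\[
(1-\gamma)\big[H-(k-1)G/L\big],
\]
which increases with $p_x$. If this is positive at $p_x^*$, then $W^*$ jumps down and we conclude as before. Otherwise \eqref{eq:cond} fails, and the second entry is the maximum on both sides near $p_x^*$. There
\[
W^*=2\beta-1+\gamma\big[(1-\beta)p_xp_y-\beta(1-p_x)(1-p_y)\big],
\]
which is strictly increasing in $p_x$. \qed

\subsection{Proof of Proposition~\ref{prop:y}}

Equation \eqref{eq:total} holds at both precisions, since $\mu_1\ge p_y'$ implies $\mu_1\ge p_y$. Neither $\Prob(X=x)$ nor $\mu_x$ depends on $p_y$. As $p_y$ rises, so does $\ell$, and \eqref{eq:sep} stays true once it is true. Hence $\eta^u$ weakly rises and $\eta^b$ weakly falls. So $A$, $B$, $G^+$, and $H^+$ are nonnegative and nondecreasing in $p_y$, and each $V_x$ is nondecreasing by \eqref{eq:value}. \qed

\section{A Single Cap: Proof of Proposition~\ref{prop:counter}}

At $p_y=0.55$ we have $\mu_1=p_y$, so \eqref{eq:total} applies. It gives $V_1=0.1$, $V_{-1}=0$, and $W^*=0.05$.

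At $p_y=0.56$ we have $\ell=14/11$, $k=11/9$, and $r\in\{9/11,11/9\}$. For both $x$, therefore, $r/\ell<1<r\ell<2$. The first-best rule is to act exactly when $y=1$, which yields $0.06$. The unbiased type never acts on $y=-1$.

Fix a cap and an equilibrium. Suppose the unbiased type acts with positive probability on some $(x,1)$. By \eqref{eq:agent}, the fine at that $x$ is below $1$, so the biased type acts there on both values of $y$. Then $C\ge1+\ell-k>0$, so the fine equals the cap and $\of<1$. The biased type therefore acts on every $(x,y)$ and generates $\E[\theta]=0$.

Thus either the unbiased type never acts or the biased type always does. In both cases one type generates zero. The other has probability at most $0.55$ and generates at most $0.06$. Welfare is at most $0.033$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Garoupa, N. (1999). The economics of political dishonesty and defamation. \emph{International Review of Law and Economics} 19, 167--180.
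\item Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.
\item Kaplow, L. (2011). On the optimal burden of proof. \emph{Journal of Political Economy} 119, 1104--1140.
\item Kuvalekar, A., J. Ramos, and J. Schneider (2023). The wrong kind of information. \emph{RAND Journal of Economics} 54, 360--384. arXiv:2111.04172.
\item Morris, S., and H. S. Shin (2002). Social value of public information. \emph{American Economic Review} 92, 1521--1534.
\item Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54, 286--295.
\item Prat, A. (2005). The wrong kind of transparency. \emph{American Economic Review} 95, 862--877.
\item Si, S., and Y. Zhou (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.
\end{list}

\end{document}
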